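\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\M}{\boldsymbol M}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A limit theorem for Fr\'echet means in compact subanalytic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a limit theorem for the Fr\'echet mean of independent, identically distributed observations in a compact subanalytic metric space. These spaces include compact real-analytic Riemannian manifolds, their quotients by closed groups of isometries, and all connected finite Euclidean simplicial complexes. We assume that the distribution is subanalytic and has a unique mean. We also impose a non-singular covariance condition, which in the three classes above follows from full support. Nothing is assumed about curvature, the cut locus or the Hessian of the Fr\'echet function. Either the sample mean equals the population mean with probability exponentially close to one, or it has a non-trivial limit law at a regularly varying rate. The limit minimises, over the tangent cone, the sum of a Gaussian field and a homogeneous function. Under the same assumptions a single subsampling procedure gives asymptotically valid confidence regions in every regime.
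\end{abstract}

\section{Introduction}

A Fr\'echet mean of a distribution on a metric space is a point that minimises the expected squared distance to an observation. Its sample version can depart from the Euclidean central limit theorem (CLT) in three known ways. Mass near the cut locus can alter the limiting covariance. The Hessian of the Fr\'echet function can degenerate and slow the convergence, which is called smeariness. A singularity of the space can attract the sample mean, which is called stickiness. This paper gives one limit theorem in which these effects may occur in any combination.

For manifolds, the basic CLTs are due to Bhattacharya and Patrangenaru \cite{BP} and Bhattacharya and Lin \cite{BL}, who allow little or no mass near the cut locus. Hotz and Huckemann \cite{HH} found both a cut locus correction and slower rates on the circle. Hotz, Le and Wood \cite{HLW} identified the correction on compact manifolds under two geometric conditions, and Qiu, Yao and Yu \cite{QYY} have since shown that those conditions always hold. The last two papers require the corrected Hessian to be positive definite. For a singular Hessian, Eltzner and Huckemann \cite{EH} derive a limit law from an assumed power expansion of the Fr\'echet function, and Nakabayashi \cite{Na} approaches non-standard limits through its gradient.

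On singular spaces there are limit theorems for open books \cite{Ho}, tree spaces \cite{BLO} and planar cones \cite{HMMN}. The general theory of Mattingly, Miller and Tran \cite{MMT} treats stratified spaces with curvature bounded above, under localisation conditions on the distribution. A simplicial complex need not have a curvature bound on either side. Its geodesics may branch, and its cut loci may pass through singularities.

Hotz, Le and Wood \cite[Section 2.2]{HLW} expect a limit theorem to survive when their Hessian is singular, at a rate set by the smoothness of the distribution. Their formula also shows the difficulty. Already the second derivative of the Fr\'echet function involves the fine structure of the cut locus. We know of no comparable formula at higher order, or on a general singular space.

Our aims are (i) to prove that a limit law exists without such a formula, and (ii) to show that its existence is enough for inference. We do this when the space and the distribution are subanalytic, the mean is unique and a covariance condition holds. This confirms the expectation of a limit theorem for real-analytic data. The examples qualify it in two respects: no finite degree of smoothness of the density is enough, and the cut locus can dictate the rate even where the density is constant. To our knowledge this is also the first limit theorem for Fr\'echet means covering all finite Euclidean simplicial complexes. For these complexes we treat continuous densities too, when the problem is non-degenerate.

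The method has several antecedents. Limits of $M$-estimators are described by tangent cones and epi-convergence in Geyer \cite{Ge}, and by Gaussian processes with drift in Kim and Pollard \cite{KP}. Cones of normalised scores in $L^2$ appear in Liu and Shao \cite{LS}. Drton \cite{Dr} and Watanabe \cite{Wa} apply real algebraic and analytic geometry to singular likelihoods, and Bernig and Lytchak \cite{BeL} study tangent cones of subanalytic spaces. The particular difficulty here is that the loss is not smooth, and its integral may contain logarithms and so fail to be subanalytic. We show that the integral nevertheless grows polynomially, and that its rescalings converge without passage to a subsequence.

Section 2 states the results. Theorem 1 is proved in Section 3, and Theorems 2 and 4 in Section 4. The remaining proofs are in two appendices.

\section{Main Results}

\subsection{Limit theorem}

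Throughout, subanalytic means globally subanalytic \cite{DM}. Semialgebraic functions are subanalytic, as are restrictions of real-analytic functions to compact boxes. The class is closed under composition and under taking infima, suprema and limits in some of the variables.

Let $X\subset\R^N$ be a compact subanalytic set and $\rho$ a continuous subanalytic pseudometric on $X$. Identifying points at distance zero gives a metric space $\M$, which we call a \emph{compact subanalytic space}. We regard functions on $\M$ as functions on $X$. A distribution $\mu$ is \emph{subanalytic} if it is the law of $\phi(U)$, where $U$ is uniform on a bounded subanalytic set $\Omega\subset\R^k$ of positive volume and $\phi:\Omega\to X$ is subanalytic.

Let $\xi_1,\xi_2,\ldots$ be independent with law $\mu$, and put
\[
F_\mu(x)=\int\rho(x,y)^2\dd\mu(y),\qquad F_n(x)=\frac1n\sum_{i=1}^n\rho(x,\xi_i)^2 .
\]
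Let $x_0$ minimise $F_\mu$, and let $\hat\xi_n$ be any measurable minimiser of $F_n$. Write
\[
|x|=\rho(x,x_0),\qquad m_x(y)=\rho(x,y)^2-\rho(x_0,y)^2,\qquad f(x)=\int m_x\dd\mu .
\]
With $L=2\operatorname{diam}\M$ we have
\begin{equation}\label{lip}
|m_x(y)-m_{x'}(y)|\le L\rho(x,x').
\end{equation}

The norm of $L^2(\mu)$ is denoted by $\|\cdot\|$. A sequence $(x_j,t_j)$ in $\M\times(0,\infty)$ \emph{represents} $v\in L^2(\mu)$ if
\[
t_j\to0,\qquad |x_j|=O(t_j),\qquad \|m_{x_j}/t_j-v\|\to0 .
\]
The same word is used for a family $x(t)$ defined for all small $t>0$. Let $\T$ be the cone of all $v$ that are represented by some sequence. Our assumptions are as follows.
\begin{enumerate}
\item[(i)] $\M$ is a compact subanalytic space and $\mu$ is subanalytic.
\item[(ii)] $x_0$ is the only minimiser of $F_\mu$ in $\M$.
\item[(iii)] If $(x_j,t_j)$ and $(x'_j,t_j)$ represent the same element of $\T$, then $\rho(x_j,x'_j)=o(t_j)$.
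\end{enumerate}
The first result identifies $\T$ with the tangent cone of $\M$ at $x_0$.

\begin{proposition}\label{cone}
Assume (i) and (iii). Every $v\in\T$ is represented by a family $x(t)$. There is a metric $d$ on $\T$ such that $\rho(x_j,x'_j)/t_j\to d(v,v')$ whenever $(x_j,t_j)$ and $(x_j',t_j)$ represent $v$ and $v'$. It induces the $L^2$ topology, and its closed balls are compact. There is a Borel map $\Log:\M\to\T$ with $\|\Log x-m_x\|=o(|x|)$, and every such map satisfies
\[
d(\Log x,\Log x')=\rho(x,x')+o(|x|+|x'|)\qquad\text{as }x,x'\to x_0 .
\]
\end{proposition}

Put $|v|=d(0,v)$. We call $x_0$ \emph{sticky} if $f(x)\ge c|x|$ on $\M$ for some $c>0$. Otherwise the scale of the problem is given by
\[
\omega(t)=\min\{f(x):|x|=t\}.
\]
The next theorem takes the place of a Taylor expansion of $F_\mu$.

\begin{theorem}\label{expansion}
Assume (i)--(iii), and suppose that $x_0$ is not sticky. Then $\omega(t)$ is defined for all small $t>0$, and there is $\kappa\in(1,\infty)$ such that $t\omega'(t)/\omega(t)\to\kappa$ as $t\downarrow0$. There is a lower semicontinuous function $\Psi:\T\to[0,\infty]$ with
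\[
\Psi(\lambda v)=\lambda^\kappa\Psi(v)\quad(\lambda>0),\qquad \Psi(0)=0,\qquad \min_{|v|=1}\Psi(v)=1,
\]
such that for every $v\in\T$:
\begin{enumerate}
\item[$(a)$] $\liminf f(x_j)/\omega(t_j)\ge\Psi(v)$ for each sequence $(x_j,t_j)$ representing $v$;
\item[$(b)$] $\lim_{t\downarrow0}f(x(t))/\omega(t)=\Psi(v)$ for some family $x(t)$ representing $v$.
\end{enumerate}
\end{theorem}

In this case $\omega(t)/t$ increases strictly from $0$ on an interval $(0,t_0)$. For large $n$, define $r_n$ in that interval by
\begin{equation}\label{rate}
\omega(r_n)/r_n=n^{-1/2}.
\end{equation}
Thus $r_n$ is $n^{-1/(2\kappa-2)}$ times a slowly varying factor. Let $G$ be the centred Gaussian field on $\T$ with covariance $\Cov\{v(\xi_1),v'(\xi_1)\}$. It has a continuous version, which we use. Our main result is the following.

\begin{theorem}\label{main}
Assume (i)--(iii).
\begin{enumerate}
\item[$(a)$] If $x_0$ is sticky, then with probability at least $1-Ce^{-cn}$ it is the only minimiser of $F_n$, for some constants $C,c>0$.
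\item[$(b)$] Otherwise $\Psi+G$ almost surely has a unique minimiser $V$ on $\T$, with $\PP(V\ne0)\ge1/2$, and
\[
r_n^{-1}\Log\hat\xi_n\ \overset{d}\longrightarrow\ V=\argmin_{v\in\T}\{\Psi(v)+G(v)\}.
\]
Moreover, $\rho(\hat\xi_n,x_0)/r_n$ converges to $|V|$ in distribution and in all moments.
\end{enumerate}
\end{theorem}

\subsection{Discussion of assumptions}

Assumption (i) admits any finite mixture of atoms and of bounded subanalytic densities on subanalytic subsets of $X$, of any dimensions. To see this, cut each subset into graphs with bounded gradient, replace each density by the region beneath it, and multiply by cubes to equalise the dimensions. Examples are real-analytic densities on manifolds, piecewise polynomial densities on complexes, and densities proportional to $\exp\{-\lambda\rho(x,\cdot)^2\}$. Example $(c)$ below shows that finite smoothness cannot replace this restriction. Because of (i), our results do not contain those of \cite{HLW,QYY}, which allow $C^\infty$ metrics and continuous densities.

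Assumption (iii) says that the observations distinguish different tangent vectors at first order. On a manifold it means that $V_0=\Cov(\exp_{x_0}^{-1}\xi_1)$ is non-singular. It places no condition on the Hessian.

In general $\Psi$ is defined as a limit, and we have no closed formula for it. Where the CLT of \cite{HLW} also applies, $\kappa=2$ and $\Psi$ is a multiple of their Hessian form, including its cut locus term. Infinite values of $\Psi$ mark the directions in which the sample mean sticks or converges faster than $r_n$.

\subsection{Manifolds, quotients and complexes}

Consider the following classes of spaces:
\begin{enumerate}
\item[(A)] compact connected real-analytic Riemannian manifolds without boundary;
\item[(B)] quotients of these by closed groups of isometries, such as Kendall's shape spaces;
\item[(C)] connected finite Euclidean simplicial complexes with their length metrics.
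\end{enumerate}
In each class the usual tangent cone $T$ at $x_0$ has an exponential map, invertible near the apex, and the directional derivatives
\[
\ell_v(y)=\lim_{t\downarrow0}m_{\exp_{x_0}(tv)}(y)/t,\qquad v\in T,
\]
exist for every $y$.

\begin{corollary}\label{classes}
Let $\M$ belong to class (A), (B) or (C), and let $\mu$ be subanalytic with a unique mean $x_0$. Suppose that the support of $\mu$ contains a neighbourhood of $x_0$; in class (A) it suffices that $V_0$ is non-singular. Then (i)--(iii) hold. The map $v\mapsto\ell_v$ identifies $T$ with $\T$, and we may take $\Log=\exp_{x_0}^{-1}$ near $x_0$. If $x_0$ is not sticky, then $\sqrt n\,r_n$ has a limit in $(0,\infty]$. This limit is finite exactly when $f(x)\ge c|x|^2$ for some $c>0$.
\end{corollary}

Under these hypotheses, therefore, the mean is sticky, or has a limit law at rate $n^{-1/2}$, or has a limit law at a slower rate. In class (A) the field is $G(v)=-2\langle Z,v\rangle$ with $Z\sim N(0,V_0)$.

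On complexes, the density need only be continuous if the problem is non-degenerate. If $x_0$ lies in the relative interior of an $m$-simplex $\sigma$, then $T=\R^m\times T^\perp$, where $T^\perp$ is the cone of directions normal to $\sigma$.

\begin{theorem}\label{cont}
Let $\M$ belong to class (C), and let $\mathrm d\mu=\psi\dd\nu$, where $\nu$ is a subanalytic distribution and $\psi$ is positive and continuous on $\M$. Suppose that $\mu$ has a unique mean $x_0$, lying in the relative interior of an $m$-simplex $\sigma$ with $m\ge1$. Suppose also that $\int\ell_w\dd\mu>0$ for every unit vector $w\in T^\perp$, which is vacuous if $\sigma$ is maximal. Then:
\begin{enumerate}
\item[$(a)$] almost surely $\hat\xi_n\in\sigma$ for all large $n$;
\item[$(b)$] there is a bounded map $g:\M\to\R^m$ with $\ell_u=-2\langle g,u\rangle$ $\mu$-almost everywhere, and $Q(u)=\lim_{t\downarrow0}f(x_0+tu)/t^2$ exists and is finite, for all $u\in\R^m$;
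\item[$(c)$] if $Q(u)>0$ for $u\ne0$ and $\Sigma=\Cov g(\xi_1)$ is non-singular, then
\[
\sqrt n(\hat\xi_n-x_0)\ \overset{d}\longrightarrow\ \argmin_{u\in\R^m}\{Q(u)-2\langle Z,u\rangle\},\qquad Z\sim N(0,\Sigma).
\]
\end{enumerate}
\end{theorem}

\subsection{Confidence regions}

Even the cut locus term of \cite{HLW} is difficult to estimate directly, as Pal \cite{Pal} points out. In Theorem \ref{main} the regime and the rate are unknown as well. The following procedure needs none of them. It uses level sets of the criterion as in \cite{CHT}, subsampling \cite{PR}, and the idea of comparing subsample sizes from \cite{BPR}.

For $I\subset\{1,\ldots,n\}$, let $F_I$ be the Fr\'echet function of $(\xi_i)_{i\in I}$. Fix $\alpha\in(0,1/2)$. Let $\hat q(b)$ be the smallest $(1-\alpha)$-quantile of the numbers $F_I(\hat\xi_n)-\min F_I$, as $I$ ranges over the subsets of size $b$. Put $b_1=\lfloor n/\log n\rfloor$, $b_2=\lfloor n/(\log n)^2\rfloor$ and
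\[
\mathcal R_n=\{x\in\M:\ F_n(x)-\min F_n\le c_n\},\qquad c_n=\hat q(b_1)^2/\hat q(b_2),
\]
with $c_n=0$ if $\hat q(b_2)=0$.

\begin{theorem}\label{conf}
Assume (i)--(iii). If $x_0$ is sticky, then $\PP(\mathcal R_n=\{x_0\})\to1$. Otherwise $\PP(x_0\in\mathcal R_n)\to1-\alpha$ and $\sup_{x\in\mathcal R_n}|x|=O_p(r_n)$.
\end{theorem}

These limits hold for each fixed $\mu$. We make no claim of uniformity in $\mu$.

\subsection{Three examples}

$(a)$ \emph{A rate set by the cut locus.} Let $\M$ be the flat Klein bottle obtained from $\R^2$ by the identifications $(u,w)\sim(u+1,-w)\sim(u,w+1)$. Let $x_0=(0,0)$ and $\mu=\frac34\mathrm{vol}+\frac14\delta_{x_0}$. For $|u|,|w|\le1/2$, the lifts of $x=(u,w)$ lie in columns one unit apart, and adjacent columns are offset by $s=2|w|$. In the strip between two adjacent columns, the nearest lift belongs to one of them. Let $A(z)$ and $B(z)$ be the squared vertical distances from height $z$ to the lifts in these two columns. Then
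\[
\int_0^1\min\{p^2+A,(1-p)^2+B\}\dd p=\frac1{12}+\frac{A+B}2-\frac{(A-B)^2}4 .
\]
The periodic function $A-B$ is linear between its extreme values $\pm s(1-s)$. Integration over $z$ gives $F_{\mathrm{vol}}(x)=\frac16-\frac1{12}s^2(1-s)^2$, and hence
\[
f(u,w)=\tfrac14u^2+|w|^3-w^4 .
\]
So $\kappa=3$, $\Psi(0,w)=|w|^3$, and $\Psi(u,w)=\infty$ for $u\neq0$. Since $V_0=I/16$,
\[
n^{1/4}\exp_{x_0}^{-1}\hat\xi_n\ \overset d\longrightarrow\ \bigl(0,\ \operatorname{sign}(\zeta)\sqrt{|\zeta|/6}\,\bigr),\qquad\zeta\sim N(0,1).
\]
The density is constant near the cut locus, and no Taylor expansion at a minimum can have leading order $3$. The term $|w|^3$ comes from the cut point $(\frac12,\frac12)$, which is reached by four minimal geodesics and splits in two when $w\ne0$.

\medskip
$(b)$ \emph{A non-Gaussian limit at a flat point.} Remove from $[-4,4]^2$ the open triangle with vertices $(1,0)$, $(1\pm\frac14,-\frac12)$ and the open triangle with vertices $(2,0)$, $(2\pm\frac14,\frac12)$. Use the length metric, and let $\mu$ be uniform on the four points $(\pm3,0)$, $(0,\pm3)$. Comparison with Euclidean distance shows that the origin is the unique mean. From a nearby point $(u,w)$, the geodesic to $(3,0)$ bends at $(2,0)$ if $w>0$ and at $(1,0)$ if $w<0$. This gives
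\[
Q(u,w)=u^2+\tfrac98(w^+)^2+\tfrac32(w^-)^2 .
\]
The limit in Theorem \ref{cont} is $(Z_1,\frac89Z_2^+-\frac23Z_2^-)$, where $Z\sim N(0,\frac92I)$.

\medskip
$(c)$ \emph{Finite smoothness is not enough.} On $\R/\mathbb Z$, a continuous density $\psi$ gives $F_\mu''(x)=2-2\psi(x+\frac12)$. Fix an integer $p\ge3$ and put
\[
h_\varphi(x)=|x|^p\{1+\epsilon\sin(\log|x|+\varphi)\},
\]
with $\epsilon>0$ so small that these functions are strictly convex. Let $h$ be a $C^{p-1}$ function on the circle that equals $h_0$ near $0$ and is positive elsewhere. For small $c>0$, the positive $C^{p-3}$ density $\psi(y)=1-\frac c2h''(y-\frac12)$ has $f=ch$.

Put $t_n=(c\sqrt n)^{-1/(p-1)}$. For each $\varphi$ there is a subsequence with $\log t_n\to\varphi$ modulo $2\pi$. Along it, the argument of Section 4.1 shows that $\hat\xi_n/t_n$ converges in law to $(h_\varphi')^{-1}(2Z)$, where $Z\sim N(0,V_0)$. If the laws for $\varphi$ and $\chi$ differ by a factor $\lambda>0$, then $h_\varphi(\lambda x)=\lambda h_\chi(x)$ for all $x$. This forces $\lambda=1$ and $\varphi=\chi$ modulo $2\pi$. Hence no rescaling of $\hat\xi_n$ has a limit law other than $\delta_0$.

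\section{Proof of Proposition 1 and Theorem 1}

\subsection{Preliminaries}

We use the following published results.
\begin{enumerate}
\item[(T1)] The subanalytic sets are the sets definable in the o-minimal structure $\R_{\rm an}$. A subanalytic function of $t>0$ that tends to zero with $t$ is $O(t^\eta)$ for some $\eta>0$. A continuous subanalytic function on a compact set is H\"older continuous \cite{DM}.
\item[(T2)] The structure $\R_{\rm an,exp}$, obtained by adjoining the exponential function, is o-minimal \cite{DMM1}. The word \emph{definable} refers to this structure, with real parameters. A definable function on $(0,t_0)$ is $C^2$ and monotone near $0$, so it has a limit in $[-\infty,\infty]$. The members of a definable family of sets have a bounded number of components and form a Vapnik--Chervonenkis (VC) class \cite{vdD}.
\item[(T3)] A function is \emph{constructible} if it is a polynomial in subanalytic functions and logarithms of positive subanalytic functions. If $g(a,u)$ is subanalytic and integrable in $u$ for every $a$, then $\int g(a,u)\dd u$ is constructible \cite{CLR,CM}.
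\end{enumerate}
By (T3), $f$ is constructible. Also $\omega$ and $(x,s,x',t)\mapsto\|m_x/s-m_{x'}/t\|$ are definable.

Write $\G_ng=n^{-1/2}\sum_{i=1}^n\{g(\xi_i)-\int g\dd\mu\}$, and put
\[
\F=\{m_x/t:\ t>0,\ |x|\le t\},\qquad W_n=\sup_{g\in\F}|\G_ng| .
\]

\begin{lemma}\label{vc}
For any distribution $\mu$ on a compact subanalytic space, $\F$ is totally bounded in $L^2(\mu)$ and is $\mu$-Donsker. There are $C,c>0$ such that $\PP(W_n\ge s)\le Ce^{-cs^2}$ for all $n$ and all $s>0$.
\end{lemma}

\begin{proof}
By \eqref{lip}, the members of $\F$ are bounded by $L$. Their subgraphs form a subanalytic family, hence a VC class. Continuity in $(x,t)$ makes $\F$ pointwise measurable. Theorems 2.6.7, 2.5.2 and 2.14.1 of \cite{VW} give total boundedness, the Donsker property and $\sup_n\mathbb EW_n<\infty$. Changing one observation changes $W_n$ by at most $2L/\sqrt n$, so the bounded differences inequality gives the tail bound.
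\end{proof}

In particular, every sequence with $t_j\to0$ and $|x_j|=O(t_j)$ has a subsequence that represents an element of $\T$. The next lemma turns limits along sequences into limits along all scales.

\begin{lemma}\label{all}
Let $P$ be a definable set. Let $\Phi_t$, $0<t<t_0$, be maps from $P$ to a metric space $(E,d_E)$ such that $d_E(\Phi_s(p),\Phi_t(q))$ is definable in $(s,p,t,q)$. If $t_j\to0$ and $\Phi_{t_j}(p_j)\to z$, then there are $p(t)\in P$ with $\Phi_t(p(t))\to z$ as $t\downarrow0$.
\end{lemma}

\begin{proof}
Put $z_j=\Phi_{t_j}(p_j)$. For fixed $j$, the function $t\mapsto d_E(z_j,\Phi_t(P))$ is definable, so it has a limit as $t\downarrow0$. Evaluation along $(t_i)$ shows that this limit is at most $d_E(z_j,z)$. Therefore
\[
\limsup_{t\downarrow0}d_E(z,\Phi_t(P))\le2d_E(z_j,z),
\]
and we let $j\to\infty$.
\end{proof}

\subsection{Proof of Proposition 1}

Apply Lemma \ref{all} to
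\[
\Phi_t(x,x')=t^{-1}\bigl(m_x,\ m_{x'},\ |x|,\ |x'|,\ \rho(x,x')\bigr)\in L^2(\mu)^2\times\R^3 .
\]
It shows first that each $v\in\T$ is represented by a family. Any finite number of elements of $\T$ can thus be represented at common scales.

Suppose that $a$ and $b$ are both subsequential limits of $\rho(x_j,x'_j)/t_j$, for possibly different pairs of sequences representing $v$ and $v'$. By the lemma, $v$ and $v'$ are represented by families $x(t),x'(t)$ with $\rho(x(t),x'(t))/t\to a$, and by families $y(t),y'(t)$ with $\rho(y(t),y'(t))/t\to b$. By (iii), both $\rho(x(t),y(t))$ and $\rho(x'(t),y'(t))$ are $o(t)$, so $a=b$. This defines $d$. It is symmetric, satisfies the triangle inequality and scales linearly. It is a metric because $\|v-v'\|\le Ld(v,v')$ by \eqref{lip}.

Let $|v_j|\le R$, and let $x_j(t)$ represent $v_j$. If $t_j\to0$ sufficiently fast, then $\|m_{x_j(t_j)}/t_j-v_j\|\to0$ and $|x_j(t_j)|\le(R+1)t_j$. So along a subsequence $v_j$ converges in $L^2$ to some $v\in\T$. Let $x(t)$ represent $v$. Decrease $t_j$ so that, in addition,
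\[
\rho(x_j(t_j),x(t_j))/t_j-d(v_j,v)\to0 .
\]
Then (iii) gives $d(v_j,v)\to0$ along the subsequence. Hence closed balls are compact, and the two topologies agree on them. Compactness of the unit sphere and scaling give $\|v\|\ge c|v|$. Thus $\T$ is closed in $L^2(\mu)$ and the topologies agree on all of $\T$.

Taking subsequences with $t_j=|x_j|$ shows that the $L^2$ distance from $m_x$ to $\T$ is $o(|x|)$. Put $\Log x_0=0$. For $x\ne x_0$, let $\Log x$ be the first term of a fixed dense sequence in $\T$ that attains this distance to within $|x|^2$. The last assertion follows by taking subsequences with $t_j=|x_j|+|x'_j|$. \hfill$\square$

\subsection{Proof of Theorem 1}

Since $x_0$ is not sticky, there are $x_j\ne x_0$ with $f(x_j)/|x_j|\to0$. Compactness and (ii) give $|x_j|\to0$. The set of values of $|x|$ is subanalytic, so it contains an interval $(0,t_0)$. On this interval $\omega$ is defined and positive, and $\omega(t)/t\to0$ by (T2).

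O-minimality alone would still allow $\omega(t)=t/|\log t|$ or $\omega(t)=e^{-1/t}$. The next two lemmas exclude such behaviour.

\begin{lemma}\label{upper}
There is $\eta>0$ such that $\omega(t)=O(t^{1+\eta})$.
\end{lemma}

\begin{proof}
We replace the $L^1$ distance by a subanalytic substitute. First, for any subanalytic family of sets $E\subset\Omega$ there is $C_1$ such that $E$ contains an axis-parallel cube of side $\epsilon$ whenever $\operatorname{vol}E>C_1\epsilon$. Indeed, put $E_0=E$ and
\[
E_i=\{u:\ u+[0,\epsilon]e_i\subset E_{i-1}\},\qquad 1\le i\le k .
\]
Lines parallel to $e_i$ meet $E_{i-1}$ in a bounded number of intervals, uniformly in $E$ and $\epsilon$. Each step therefore removes volume $O(\epsilon)$, and any point of $E_k$ is the corner of a suitable cube.

For $|x|>0$ put $g_x=(m_x\circ\phi)/|x|$, a function on $\Omega$ bounded by $L$. Let $\delta(x,x')$ be the supremum of those $\epsilon\in(0,1]$ for which $\{|g_x-g_{x'}|>\epsilon\}$ contains an axis-parallel cube of side $\epsilon$, or $0$ if there are none. Then $\delta$ is subanalytic, and by the preceding paragraph
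\begin{equation}\label{sub}
\delta(x,x')^{k+1}\le\int_\Omega|g_x-g_{x'}|\dd u\le C_2\,\delta(x,x').
\end{equation}
The functions
\[
\Delta(s,t)=\sup_{|x|=t}\ \inf_{|x'|=s}\delta(x,x'),\qquad\Delta(s)=\lim_{t\downarrow0}\Delta(s,t)
\]
are also subanalytic.

By Lemma \ref{vc}, the sets $\{g_x:|x|=s\}$ lie in one totally bounded subset of $L^1(\Omega)$. Along some sequence $s_j\downarrow0$ they are therefore Cauchy for the Hausdorff distance. The first inequality in \eqref{sub} gives $\Delta(s_j)=\lim_i\Delta(s_j,s_i)\to0$. By (T1) and (T2), $\Delta(s)=O(s^\eta)$ for some $\eta>0$.

Finally, the mean of $g_x$ over $\Omega$ is $f(x)/|x|$. Taking $x$ to attain $\omega(t)$ in the second inequality of \eqref{sub} gives
\[
\omega(s)/s\le\omega(t)/t+C_3\Delta(s,t).
\]
Let $t\downarrow0$.
\end{proof}

\begin{lemma}\label{lower}
There is $K<\infty$ such that $\omega(t)\ge t^K$ for all small $t$.
\end{lemma}

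Lemma \ref{lower} is proved in Appendix A. By (T2), $t\omega'(t)/\omega(t)$ has a limit $\kappa\in[-\infty,\infty]$, and integration gives $\log\omega(t)/\log t\to\kappa$. The two lemmas show that $1<\kappa<\infty$. Integration also gives $\omega(\lambda t)/\omega(t)\to\lambda^\kappa$, locally uniformly in $\lambda>0$.

Define
\[
\Psi(v)=\inf\bigl\{\liminf f(x_j)/\omega(t_j):\ (x_j,t_j)\text{ represents }v\bigr\}.
\]
Then $(a)$ holds and $\Psi(0)=0$. A sequence $(x_j,t_j)$ represents $v$ exactly when $(x_j,t_j/\lambda)$ represents $\lambda v$, which gives homogeneity.

Suppose that $v_j\to v$ and $\Psi(v_j)<\infty$. From a nearly optimal sequence for $v_j$, select one term $(x_j,t_j)$ with
\[
t_j<\tfrac1j,\quad \|m_{x_j}/t_j-v_j\|<\tfrac1j,\quad |x_j|<(|v_j|+1)t_j,\quad \frac{f(x_j)}{\omega(t_j)}<\Psi(v_j)+\tfrac1j .
\]
The selected terms represent $v$, so $\Psi$ is lower semicontinuous. Taking $v_j=v$ shows that a finite value $\Psi(v)$ is the limit of $f(x_j)/\omega(t_j)$ along some representing sequence. Lemma \ref{all}, applied to
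\[
\Phi_t(x)=\bigl(m_x/t,\ |x|/t,\ f(x)/\omega(t)\bigr),
\]
now gives $(b)$. If $\Psi(v)=\infty$, then any representing family satisfies $(b)$, by $(a)$.

Since $f(x)\ge\omega(|x|)$, we have $\Psi(v)\ge|v|^\kappa$. Choose $t_j\downarrow0$ and points $x_j$ attaining $\omega(t_j)$. A subsequence represents an element $v_*$ with $|v_*|=1$ and $\Psi(v_*)=1$. \hfill$\square$

\section{Proof of Theorem 2 and Theorem 4}

\subsection{Proof of Theorem 2}

\noindent\textbf{Step 1.} \textit{Stickiness and the rate.}

For every $x$,
\begin{equation}\label{basic}
F_n(x)-F_n(x_0)=f(x)+n^{-1/2}\G_nm_x\ge f(x)-n^{-1/2}|x|W_n .
\end{equation}
If $f(x)\ge c|x|$, then $x_0$ is the only minimiser of $F_n$ whenever $W_n<c\sqrt n$. Lemma \ref{vc} gives part $(a)$.

From now on $x_0$ is not sticky. Put $\beta=(\kappa-1)/2$. By Theorem \ref{expansion}, $\omega(t)/t^{1+\beta}$ increases from $0$ near $t=0$. By (ii), $f(x)/|x|^{1+\beta}$ has a positive lower bound outside any neighbourhood of $x_0$. Together with \eqref{rate}, this gives for all large $n$
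\begin{equation}\label{growth}
\sqrt n\,f(x)/|x|\ge(|x|/r_n)^\beta\qquad\text{whenever }|x|\ge r_n .
\end{equation}
Combining \eqref{basic} and \eqref{growth}, we obtain
\begin{equation}\label{tight}
|\hat\xi_n|/r_n\le\max\{1,W_n^{1/\beta}\}.
\end{equation}
So each moment of $|\hat\xi_n|/r_n$ is bounded in $n$.

\medskip
\noindent\textbf{Step 2.} \textit{The limiting minimiser.}

By Lemma \ref{vc}, $G$ has a version that is continuous on the $L^2$ closure of $\F$, which contains the unit ball of $\T$. This version is positively homogeneous, and we extend it to all positive multiples of that closure. Then
\[
\Psi(v)+G(v)\ge|v|^\kappa-|v|\sup_{|v'|\le1}|G(v')| .
\]
As $\kappa>1$, balls are compact and $\Psi$ is lower semicontinuous, the minimum is attained. If $\Psi(v)<\infty$, then $\int v\dd\mu=\lim f(x(t))/t=0$, by Theorem \ref{expansion}$(b)$ and $\omega(t)=o(t)$.

For uniqueness we use a standard perturbation argument; compare \cite[Lemma 2.6]{KP}. Extend $G$ to a Gaussian process on $L^2(\mu)$ with the same covariance formula. Let $h\in L^2(\mu)$ have mean zero and norm one. Then $\zeta=G(h)$ is standard normal and independent of the field $G'(v)=G(v)-\zeta\int hv\dd\mu$. Given $G'$, the function
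\[
s\longmapsto\min_{v\in\T}\Bigl\{\Psi(v)+G'(v)+s\int hv\dd\mu\Bigr\}
\]
is finite and concave. It is therefore almost surely differentiable at $s=\zeta$. Every minimiser $v$ at $s=\zeta$ gives a supergradient $\int hv\dd\mu$, so all minimisers share this value. Letting $h$ run through a countable orthonormal basis of the mean-zero functions proves uniqueness.

The element $v_*$ of Section 3.3 is non-zero and has mean zero. Hence $G(v_*)<0$ with probability $1/2$. On that event $\Psi(\lambda v_*)+G(\lambda v_*)<0$ for small $\lambda>0$, so $V\ne0$.

\medskip
\noindent\textbf{Step 3.} \textit{Convergence.}

Put $a_n=\omega(r_n)=r_n/\sqrt n$ and $V_n=m_{\hat\xi_n}/r_n$. Then
\[
\{F_n(x)-F_n(x_0)\}/a_n=f(x)/\omega(r_n)+\G_n(m_x/r_n).
\]
Fix $R>0$. For a closed set $B\subset L^2(\mu)$ and a bounded function $z$ on $R\F$, define
\[
J_n(B,z)=\inf\Bigl\{\frac{f(x)}{\omega(r_n)}+z\Bigl(\frac{m_x}{r_n}\Bigr):\ |x|\le Rr_n,\ \frac{m_x}{r_n}\in B\Bigr\}.
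\]
Suppose that $z_n\to z$ uniformly, where $z$ is uniformly continuous for the $L^2$ distance, and extend $z$ to the closure of $R\F$. Taking representing subsequences of near-minimisers and using Theorem \ref{expansion}$(a)$ gives
\begin{equation}\label{inf}
\liminf J_n(B,z_n)\ge\inf\{\Psi(v)+z(v):\ v\in B\cap\T,\ |v|\le R\}.
\end{equation}
Inserting the points $x(r_n)$ from Theorem \ref{expansion}$(b)$ gives
\begin{equation}\label{sup}
\limsup J_n(L^2(\mu),z_n)\le\inf\{\Psi(v)+z(v):\ v\in\T,\ |v|<R\}.
\end{equation}

The class $R\F$ is Donsker. By almost sure representation \cite[Section 1.10]{VW}, we may apply these bounds with $z_n$ and $z$ distributed as $\G_n$ and $G$. If $V\notin B$ and $|V|<R$, then the right side of \eqref{inf} strictly exceeds that of \eqref{sup}, by compactness, lower semicontinuity and uniqueness. On the other hand, if $V_n\in B$ and $|\hat\xi_n|\le Rr_n$, then $J_n(B,\G_n)=J_n(L^2(\mu),\G_n)$. Consequently
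\[
\limsup\PP(V_n\in B)\le\PP(V\in B)+\PP(|V|\ge R)+\limsup\PP(|\hat\xi_n|>Rr_n).
\]
Let $R\to\infty$ and use \eqref{tight}. The portmanteau theorem gives $V_n\overset d\to V$ in $L^2(\mu)$.

By Proposition \ref{cone} and \eqref{tight}, it follows that $r_n^{-1}\Log\hat\xi_n\overset d\to V$ in $\T$ and $|\hat\xi_n|/r_n\overset d\to|V|$. The moments converge by \eqref{tight}. \hfill$\square$

\subsection{Proof of Theorem 4}

Suppose that $x_0$ is sticky. With probability tending to one, it is the only minimiser of $F_n$. By Theorem \ref{main}$(a)$ and Markov's inequality, the proportion of subsamples of size $b_1$ or $b_2$ for which it is not a minimiser tends to zero in probability. Hence $\PP(c_n=0)\to1$, which proves the first assertion. Assume now that $x_0$ is not sticky.

\medskip
\noindent\textbf{Step 1.} \textit{The limit of the excess criterion.}

Put $\Lambda_n=F_n(x_0)-\min F_n$. Apply \eqref{inf} with $B=L^2(\mu)$, together with \eqref{sup} and \eqref{tight}. Minimising along rays, we obtain
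\[
\Lambda_n/a_n\overset d\to\Lambda=-\min(\Psi+G)=(\kappa-1)(S/\kappa)^{\kappa/(\kappa-1)},\qquad S=\max_{\Psi(v)\le1}\{-G(v)\}.
\]
The variable $S$ is a continuous convex functional of a centred Gaussian element of a separable Banach space, and it vanishes at the origin. Such a Gaussian measure is log-concave and charges every ball about the origin. So $\PP(S\le s)$ is positive and log-concave on $(0,\infty)$. Since $S\ge-G(v_*)$, this function never equals $1$, and $\PP(S=0)\le1/2$. It is therefore continuous and strictly increasing on $(0,\infty)$. As $\alpha<1/2$, there is a unique $q>0$ with $\PP(\Lambda\le q)=1-\alpha$.

\medskip
\noindent\textbf{Step 2.} \textit{Subsampling.}

Let $b$ be $b_1$ or $b_2$. For a subset $I$ of size $b$, let $\Lambda_I$ and $W_I$ be the analogues of $\Lambda_n$ and $W_n$. For $s>0$, the proportion of subsets with $\Lambda_I\le sa_b$ is a $U$-statistic with variance at most $b/n$. It thus converges in probability to $\PP(\Lambda\le s)$.

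By \eqref{basic}, $f(\hat\xi_n)\le n^{-1/2}|\hat\xi_n|W_n$. Hence
\[
\frac{|F_I(\hat\xi_n)-F_I(x_0)|}{a_b}\le\frac{|\hat\xi_n|}{r_b}\,(W_n+W_I).
\]
Since $n/b\to\infty$ and $r_n$ is decreasing and regularly varying with negative index, $r_n/r_b\to0$. The average of the right side over $I$ is therefore $o_p(1)$. Replacing $x_0$ by $\hat\xi_n$ in $\Lambda_I$ thus leaves the limiting proportions unchanged, and $\hat q(b)/a_b\overset p\to q$.

\medskip
\noindent\textbf{Step 3.} \textit{Extrapolation.}

Equation \eqref{rate} defines $a_n$ for all large real $n$, and $A(s)=\log a_{e^s}$ is definable. By Theorem \ref{expansion}, $A'(s)\to-\kappa/(2\kappa-2)$. The definable function $sA''(s)$ has a limit as $s\to\infty$. This limit is zero, since otherwise $A'$ would be unbounded. Taking a second difference with step $\log\log n$ gives
\[
\log\frac{a_n\,a_{b_2}}{a_{b_1}^2}=O\Bigl(\frac{(\log\log n)^2}{\log n}\Bigr)+o(1)\to0,
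\]
where the $o(1)$ accounts for rounding. Hence $c_n/a_n\overset p\to q$, and
\[
\PP(x_0\in\mathcal R_n)=\PP(\Lambda_n\le c_n)\to1-\alpha .
\]
Finally, if $x\in\mathcal R_n$ and $|x|\ge r_n$, then \eqref{basic} and \eqref{growth} give $(|x|/r_n)^\beta\le W_n+c_n/a_n=O_p(1)$. \hfill$\square$

\section*{Appendix A: Proof of Lemma 4}

We use the field $\mathbb T$ of logarithmic-exponential series \cite{DMM2,DMM3}, which has the following properties. It is an elementary extension of $\R_{\rm an,exp}$. Thus definable sets and functions extend to $\mathbb T$, and first-order statements about them remain true. Its elements are formal series with real coefficients over an ordered group of monomials, and truncations of its elements again belong to it. Restricted analytic functions act by Taylor expansion. If $c>0$ is real, $\mathfrak m$ is a monomial and $\epsilon$ is infinitesimal, then
\begin{equation}\label{log}
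\log\{c\,\mathfrak m(1+\epsilon)\}=\log c+\log\mathfrak m+\sum_{j\ge1}(-1)^{j-1}\epsilon^j/j,
\end{equation}
where every monomial occurring in $\log\mathfrak m$ is greater than $1$.

Fix an infinitesimal monomial $\tau$. Call $a\in\mathbb T$ \emph{flat} if $-\tau^K<a<\tau^K$ for every integer $K$. Let $\mathfrak G$ be the group of monomials lying between $\tau^K$ and $\tau^{-K}$ for some positive integer $K$. Let $\mathbb L$ be the set of elements of $\mathbb T$ all of whose monomials belong to $\mathfrak G$. The only flat element of $\mathbb L$ is $0$. By truncation, every bounded element of $\mathbb T$ is the sum of an element of $\mathbb L$ and a flat element.

Power series expansion shows that $\mathbb L$ is a field containing $\R$, closed under restricted analytic functions and under roots of positive elements. Every subanalytic function is piecewise a composition of these operations \cite[Section 2]{DMM1}. So subanalytic functions take values in $\mathbb L$ at points with coordinates in $\mathbb L$. If $\mathfrak m\in\mathfrak G$, then $\log\mathfrak m$ is smaller in absolute value than $\tau^{-1}$. Its monomials lie between $1$ and $\tau^{-1}$, so it belongs to $\mathbb L$. By \eqref{log}, $\mathbb L$ is closed under logarithms of positive elements. Therefore constructible functions also take values in $\mathbb L$ at points with coordinates in $\mathbb L$.

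Suppose that the lemma is false. By (T2), for each $K$ we have $\omega(t)<t^K$ for all small $t$. Hence $\omega(\tau)$ is flat. By transfer, there is a point $x$ in the extension of $X$ to $\mathbb T$ with $\rho(x,x_0)=\tau$ and $f(x)=\omega(\tau)$. Choose $\tilde x\in\mathbb L^N$ so that the coordinates of $x-\tilde x$ are flat.

The Euclidean distance from $\tilde x$ to $X$ is flat and belongs to $\mathbb L$, so it is zero. As $X$ is closed, $\tilde x$ lies in the extension of $X$. By the H\"older continuity in (T1), $\rho(x,\tilde x)$ is flat. It follows that $\rho(\tilde x,x_0)>0$ and, by \eqref{lip}, that $f(\tilde x)$ is flat. Since $f$ is constructible, $f(\tilde x)\in\mathbb L$, and so $f(\tilde x)=0$. This contradicts (ii), which is the first-order statement that $f(x)=0$ implies $\rho(x,x_0)=0$. \hfill$\square$

\section*{Appendix B: Proof of Corollary 1 and Theorem 3}

\noindent\textit{The three classes are subanalytic.}
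In class (A), embed $\M$ analytically in some $\R^N$. The distance $\rho(x,y)$ is the least length of a tangent vector $v$ with $\exp_xv=y$. The exponential map is analytic and $v$ may be confined to a compact disc bundle, so $\rho$ is subanalytic. In class (B) the group is a compact Lie group acting analytically, and minimising over it gives a subanalytic pseudometric on the manifold. In class (C), let $X$ be the disjoint union of the closed simplices. Distances are realised by strings of segments whose number is uniformly bounded \cite[Chapter I.7]{BH}, so $\rho$ is semialgebraic.

\medskip
\noindent\textit{Local geometry.}
In class (C), a closed ball of some radius $\epsilon$ about $x_0$ is isometric to a ball about the apex of $T$ \cite[Chapter I.7]{BH}. Write its points as $(u,sw)$, with $u\in\R^m$, $s\ge0$ and $w$ a unit vector of $T^\perp$; if $T^\perp$ is trivial, omit $sw$. For $|y|\le\epsilon$, the function $\rho((u,sw),y)^2$ is $|u|^2+s^2$ plus an affine function of $(u,s)$. For $|y|>\epsilon$ and $|x|\le\epsilon/2$,
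\begin{equation}\label{min}
\rho(x,y)^2=\min_{|z|=\epsilon}H_y(x,z),\qquad H_y(x,z)=\{\rho(x,z)+\rho(z,y)\}^2 .
\end{equation}
Here $H_y((u,sw),z)$ is smooth in $(u,s)$. Its first and second derivatives are uniformly bounded and jointly continuous in $(u,s,z)$. So there is a constant $A$, independent of $w$ and $y$, such that
\begin{equation}\label{conc}
(u,s)\longmapsto m_{(u,sw)}(y)-A(|u|^2+s^2)\quad\text{is concave near }0 .
\end{equation}
In classes (A) and (B), squared distances on the manifold are uniformly semiconcave, and so are their minima over orbits. Thus, in all three classes, $\ell_v$ exists and
\begin{equation}\label{semi}
m_{\exp_{x_0}(tv)}\le t\ell_v+At^2\qquad\text{for unit }v\in T\text{ and small }t .
\end{equation}

\medskip
\noindent\textit{Proof of Corollary 1.}
In each class the exponential map satisfies
\[
\rho(\exp_{x_0}v,\exp_{x_0}v')=d_T(v,v')+o(|v|+|v'|),
\]
where $d_T$ is the metric of $T$. By \eqref{lip} and dominated convergence, if $\exp_{x_0}^{-1}(x_j)/t_j\to v$ then $(x_j,t_j)$ represents $\ell_v$. Closed balls of $T$ are compact, so $\T=\{\ell_v:v\in T\}$, and (iii) holds exactly when $v\mapsto\ell_v\in L^2(\mu)$ is injective. In that case this map is an isometry from $T$ to $(\T,d)$, and $\exp_{x_0}^{-1}$ is an admissible choice of $\Log$.

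Put $\langle v,v'\rangle=\frac12\{|v|^2+|v'|^2-d_T(v,v')^2\}$. For small $z\in T$ we have $\ell_v(\exp_{x_0}z)=-2\langle v,z\rangle$. In class (C) this is immediate from the cone metric. In classes (A) and (B) it follows from the first variation formula and the slice theorem. Suppose that $\ell_v=\ell_{v'}$ almost everywhere and that the support contains a neighbourhood of $x_0$. By continuity and homogeneity, $\langle v,z\rangle=\langle v',z\rangle$ for all $z$. Taking $z=v$ and $z=v'$ gives $d_T(v,v')=0$.

In class (A), $\mu$-almost every $y$ is joined to $x_0$ by only one minimal geodesic \cite{LB}. Then $\ell_v(y)=-2\langle v,\exp_{x_0}^{-1}y\rangle$, which has mean zero. So injectivity is equivalent to non-singularity of $V_0$.

If $x_0$ is not sticky, the unit vector $v_*$ has $\int\ell_{v_*}\dd\mu=0$. By \eqref{semi}, $\omega(t)\le At^2$. Hence $\omega(t)/t^2$ has a limit in $[0,A]$, which is positive exactly when $f$ grows at least quadratically. Since $\sqrt n\,r_n=r_n^2/\omega(r_n)$, the corollary follows. \hfill$\square$

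\medskip
\noindent\textit{Proof of Theorem 3.}
By \eqref{lip} and compactness, $F_n\to F_\mu$ uniformly almost surely, so $\hat\xi_n\to x_0$ almost surely.

$(a)$ This is now clear if $\sigma$ is maximal. Otherwise, for a unit vector $w\in T^\perp$ and small $\delta>0$, put
\[
\ell^\delta_w(y)=\inf\bigl\{s^{-1}\bigl(m_{(u,sw)}(y)-m_{(u,0)}(y)\bigr):\ |u|\le\delta,\ 0<s\le\delta\bigr\}.
\]
This function is bounded by $L$, is $L$-Lipschitz in $w$, and is at most $\ell_w(y)$. We claim that it increases to $\ell_w(y)$ as $\delta\downarrow0$.

For $|y|\le\epsilon$ the claim is clear. For $|y|>\epsilon$, let $(u_j,s_j)\to0$ and let $z_j$ attain the minimum in \eqref{min} at $(u_j,s_jw)$. Along a subsequence $z_j\to z$, where $z$ attains the minimum at $x_0$. The difference quotient above is at least the corresponding quotient of $H_y(\cdot,z_j)$, which tends to $\partial_sH_y(x_0,z)$. This derivative is at least $\ell_w(y)$, because $H_y(\cdot,z)\ge\rho(\cdot,y)^2$ with equality at $x_0$. The claim follows.

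By monotone convergence and Dini's theorem, $\inf_w\int\ell_w^\delta\dd\mu>0$ for some $\delta$. By the Lipschitz bound in $w$ and the strong law, the same holds for the empirical measure for all large $n$, almost surely. Then $F_n(u,sw)>F_n(u,0)$ for $|u|\le\delta$ and $0<s\le\delta$, and consistency gives $(a)$.

$(b)$ Identify points of $\sigma$ near $x_0$ with vectors $u\in\R^m$. By \eqref{conc}, $u\mapsto\ell_u(y)$ is concave and positively homogeneous, so $\ell_u+\ell_{-u}\le0$. Minimality of $x_0$ gives $\int\ell_{\pm u}\dd\mu\ge0$. Hence $\ell_u+\ell_{-u}=0$ almost everywhere for each $u$ in a basis, which makes $u\mapsto\ell_u(y)$ linear for almost every $y$. This is the argument of \cite{LB}. It defines $g$ and shows that $\int g\dd\mu=0$.

The function $D(u,y)=\ell_u(y)+A|u|^2-m_u(y)$ is subanalytic, and it is non-negative by \eqref{conc}. Moreover,
\[
(\min\psi)\int D(u,y)\dd\nu(y)\le\int D(u,y)\dd\mu(y)=A|u|^2-f(u)\le A|u|^2 .
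\]
So, for fixed $u$, the positive measures $t^{-2}D(tu,y)\dd\nu(y)$ on $X$ have bounded mass. Their integrals against a polynomial are definable in $t$ by (T3), and therefore converge as $t\downarrow0$. Uniform approximation of $\psi$ by polynomials on $X$ shows that $Q(u)$ exists and is finite.

$(c)$ The functions $A|u|^2-f(tu)/t^2$ are convex in $u$, so the convergence to $Q$ is locally uniform and $Q$ is continuous. Thus $f(u)\ge c|u|^2$ near $0$. By \eqref{basic}, Lemma \ref{vc} and part $(a)$, the sequence $\sqrt n(\hat\xi_n-x_0)$ is tight. By \eqref{lip} and \cite[Lemma 19.31]{vdV},
\[
n\{F_n(u/\sqrt n)-F_n(0)\}=Q(u)-2\langle\G_ng,u\rangle+o_p(1),
\]
uniformly on compact sets. The function $Q(u)-2\langle Z,u\rangle$ is coercive. Its minimiser is almost surely unique, because the convex conjugate of $Q$ is differentiable almost everywhere and $Z$ has a density. The argmin theorem \cite[Theorem 3.2.2]{VW} completes the proof. \hfill$\square$

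\end{document}
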